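# Computing the Information Content of Infinitely Wide Networks Without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

How rare are the networks that fit a training set? At infinite width the answer is a Gaussian orthant probability. Its negative logarithm, the *information content*, bounds the test error of a typical solution. Markov chains can estimate this number, while the available deterministic methods are loose, heuristic or exponentially slow. This prompts the question: *is randomness needed to compute it?*

This paper shows that it is not, provided one allows quasi-polynomial time. For every kernel and every labelling, the information content can be computed deterministically to within a factor $1+\varepsilon$. For relu networks on separated inputs it can be computed to within $1/\mathrm{poly}(n)$ nats, even though the probability itself may be exponentially small in the number $n$ of examples.

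Both results come from a general theorem: Langevin dynamics in a smooth convex ridge potential can be driven by noise with quasi-polynomial support, however strong or dense the interactions. The same theorem gives deterministic quasi-polynomial algorithms for the volume of any polytope in $\mathbb R^d$ specified by linear inequalities, to within $(1+\varepsilon)^d$, and for the partition function of any Ising model whose spectral width is bounded below one, to within $1+\varepsilon$.

## 1 Introduction

Many questions about a learning system are questions about volume. What fraction of the networks of a given architecture fit the data? Which of two architectures fits them more readily? How do the networks that fit vote on a new input?

The PAC-Bayesian theory turns the first question into a guarantee. Roughly,

$$\text{typical test error}\;\le\;\frac{\text{information content}}{\#\,\text{training data}},\tag{1}$$

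where the information content is the negative log probability that a random network fits the training set. Bernstein and Yue (2021) asked whether this quantity can be computed. Following Valle-Pérez et al. (2019), they passed to infinite width, where the probability becomes that of a Gaussian orthant. They gave a consistent Monte Carlo estimator and a closed-form upper bound. That bound always exceeds $0.38n$, while the true value can be as small as $\ln 2$.

The probability can be estimated in randomised polynomial time by the methods that descend from Dyer et al. (1991). Calculating it deterministically runs into an old obstacle. Orthant probabilities include volumes of polytopes as a limiting case, and volume is the standard example of a problem for which randomness seems to give an exponential speed-up.

So how much of that speed-up is real? This paper gives four deterministic algorithms. Below, $N$ is the bit length of the input.

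| Quantity | Accuracy | Log of the running time |
|---|---|---|
| Information content, any kernel | factor $1+\varepsilon$ | $\mathrm{poly}(\log N,\,1/\varepsilon)$ |
| Information content, correlation matrix $\succeq\sigma^2\mathbb I$ | $\pm\varepsilon$ nats | $\mathrm{poly}(\log(N/\varepsilon),\,1/\sigma)$ |
| Volume of any polytope in $\mathbb R^d$ | factor $(1+\varepsilon)^d$ | $\mathrm{poly}(\log N,\,1/\varepsilon)$ |
| Ising partition function, spectral width $\le1-\kappa$ | factor $1+\varepsilon$ | $\mathrm{poly}(\log(N/\varepsilon),\,1/\kappa)$ |

These are results about computational complexity. The exponents are far too large for practical use, and a factor $1+\varepsilon$ for the volume of an arbitrary polytope is not achieved.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 removes the randomness from Langevin dynamics. Section 5 applies this to information content, and Section 6 to polytopes and spin systems. All proofs are in Appendix A.

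## 2 Related Work

*When can an average be calculated, rather than sampled?*

**The volume of the solution space.** The limit of a wide random network is a Gaussian process (Neal, 1994; Lee et al., 2018). Valle-Pérez et al. (2019) approximated its information content by expectation propagation. That method is deterministic and often accurate, but it has no general error bound (Cunningham et al., 2011). Genz and Bretz (2009) survey other numerical methods. At finite width, Buzaglo et al. (2024) and Madhow and Wang (2026) bound the volume of solutions from below when a small teacher network exists. Hanin and Jiang (2026) compute perturbative corrections to the evidence in deep networks.

**Volumes of convex bodies.** Log-concave functions can be integrated in randomised polynomial time (Dyer et al., 1991; Lovász and Vempala, 2006). If a body in $\mathbb R^d$ is given by an oracle, a deterministic algorithm needs exponentially many queries even to reach a factor $(1+\varepsilon)^d$, for small $\varepsilon$ (Elekes, 1986; Bárány and Füredi, 1987). Dadush and Vempala (2013) reach that factor for symmetric bodies in time $(1/\varepsilon)^{O(d)}$.

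The lower bounds do not cover explicit polytopes. For a polytope with $n$ facets, Barvinok and Rudelson (2024) obtain a factor $C^{n-d}$ in polynomial time, with $C$ an absolute constant.

**Deterministic counting.** The main general methods are correlation decay (Weitz, 2006), polynomial interpolation (Barvinok, 2016) and local simulation of Markov chains (Feng et al., 2023). They typically need sparse or weak interactions, which kernel matrices do not have.

For dense Ising models, a bound on the spectral width gives rapid mixing (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022). Bencs et al. (2025) give deterministic quasi-polynomial algorithms for mean-field models with random couplings.

**Pseudorandom Gaussians.** The noise used here is a normalised sum of independent vectors that match low Gaussian moments. This generator is due to Kane (2011), who designed it for polynomial threshold functions. Replacing its summands one at a time is a standard argument (Kane, 2011; Kelley and Meka, 2022). Checking a polynomial approximation one gate at a time is in the spirit of Braverman (2010).

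Generators for polytopes (Harsha et al., 2012) approximate a probability to additive error $\delta$ in time $\exp(\mathrm{poly}(\log n,1/\delta))$. They do not resolve exponentially small probabilities.

**This paper's contributions.** The first contribution is a proof that Kane's generator can drive Langevin dynamics (Theorem 2). It rests on a bound for the higher derivatives of the trajectory that is independent of dimension, duration and condition number (Lemma 1). The second is a reduction from arbitrary orthant probabilities to this smooth setting (Theorems 3 and 4). The third is the pair of applications in Theorems 5 and 6. The author knows of no earlier deterministic subexponential algorithm for any row of the table in Section 1.

## 3 Information as a Gaussian Integral

Consider a training set $S$ with inputs $x_1,\dots,x_n$ and labels $c\in\{\pm1\}^n$. At infinite width, the outputs of a random network on these inputs have law $\mathcal N(0,\Sigma)$. The kernel matrix $\Sigma$ is positive semidefinite, and its diagonal is assumed positive. The networks that fit $S$ form the *version space* $V_S$.

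**Definition 1.** The *information content* of the version space is
$$\mathcal I(\Sigma,c):=-\ln\mathbb P_{z\sim\mathcal N(0,\Sigma)}[\operatorname{sign}z=c]\;\ge\;\ln 2 .$$

The next result makes (1) precise. It is due to Langford and Seeger (2001) and Valle-Pérez et al. (2019), and is quoted in the form of Bernstein and Yue (2021, Theorem 1).

**Theorem 1 (Realisable PAC-Bayes).** *With probability at least $1-\delta$ over $n\ge2$ iid examples, the test error averaged over the version space satisfies*
$$\operatorname{err}(V_S)\le\frac{\mathcal I(\Sigma,c)+\ln(2n/\delta)}{n-1}.$$

Information content is insensitive to rounding of the kernel:
$$e^{-\tau}\Sigma\preceq\Sigma'\preceq e^{\tau}\Sigma\quad\Longrightarrow\quad|\mathcal I(\Sigma,c)-\mathcal I(\Sigma',c)|\le n\tau.\tag{2}$$
To see this, note that on their common support the density of $\mathcal N(0,\Sigma')$ is at most $e^{n\tau}$ times that of $\mathcal N(0,e^\tau\Sigma)$, and that orthant probabilities are scale invariant. A nonsingular kernel with irrational entries may therefore be replaced by a rational one.

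Throughout, inputs are rational with total bit length $N$, and $0<\varepsilon\le1/2$. The standard Gaussian measure is $\gamma$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The letter $C$ denotes absolute constants.

## 4 Information via Pseudorandom Noise

### 4.1 Smooth Likelihoods

It helps to begin with smooth losses in place of hard constraints.

**Definition 2.** For $R,B\ge1$, a smooth convex function $\ell:\mathbb R\to\mathbb R$ is *$(R,B)$-regular* if $|\ell'(0)|\le B$, $\ell''\le B$, and
$$|\ell^{(j+2)}(u)|\le(Rj)^{2j}\,\ell''(u)\qquad\text{for all }u\in\mathbb R,\ j\ge1.\tag{3}$$

Condition (3) is an all-orders form of the generalised self-concordance of Bach (2010). In words, $R$ measures how sharply the loss bends, and $B$ measures how strong it is. Multiplying a loss by a positive constant does not change $R$.

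For example, the logistic loss $\ln(1+e^{-u})$ has second derivative $f(u)=\frac14\operatorname{sech}^2(u/2)$. For complex $|\zeta|\le1/2$ one has $|\cosh\frac{u+\zeta}2|\ge\frac12\cosh\frac u2$. Cauchy's estimate then gives
$$|f^{(j)}(u)|\le(8j)^jf(u).\tag{4}$$

**Theorem 2 (Deterministic integration).** *Let $a_1,\dots,a_n\in\mathbb R^d$ have norm at most one, and let $\ell_1,\dots,\ell_n$ be $(R,B)$-regular. Put*
$$Z:=\mathbb E_{w\sim\gamma}\exp\Big(-\sum_{i=1}^n\ell_i(a_i\cdot w)\Big).$$
*A deterministic algorithm computes $\ln Z$ to within $\pm\varepsilon$ using*
$$\exp\big(O\big(R^8\log^{14}(ndRB/\varepsilon)\big)\big)$$
*finite-precision arithmetic operations and evaluations of the $\ell_i$ and $\ell_i'$.*

No assumption is made on the angles between the $a_i$. The strength $B$ appears only inside a logarithm, which will be essential in Section 5.2.

### 4.2 Smoothness of Langevin Dynamics

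Let $V(w)=\frac12|w|^2+\sum_i\ell_i(a_i\cdot w)$, and fix a step size $0<\eta\le1/(1+nB)$. Langevin dynamics is the recursion
$$w_0=0,\qquad w_{t+1}=F(w_t)+\sqrt{2\eta}\,g_t,\qquad F(w):=w-\eta\nabla V(w).\tag{5}$$
Since $\mathbb I\preceq\nabla^2V\preceq(1+nB)\mathbb I$, the map $F$ is 1-Lipschitz. When the $g_t$ are independent standard Gaussians, $w_T$ is an approximate sample from the density proportional to $e^{-V}$, for small $\eta$ and large $T$.

Now regard the trajectory as a deterministic function of the noise $g=(g_0,\dots,g_{T-1})\in\mathbb R^{dT}$.

**Lemma 1 (Dimension-free smoothness).** *For all integers $1\le k\le K$, all $t\le T$, all $|a|\le1$ and all $g$,*
$$\big|\nabla_g^k\,(a\cdot w_t)\big|\le(6R^2K^3)^k.$$

The tensor on the left has $(dT)^k$ entries. The bound on the square root of the sum of their squares does not involve $d$, $T$, $n$ or $B$.

### 4.3 Replacing the Noise

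The building block of the new noise is a standard object.

**Lemma 2 (Moment matching).** *For integers $D,k\ge1$, one can construct in time $(D+1)^{O(k)}$ a distribution on at most $(D+1)^k$ points of $\mathbb R^D$, with rational points and weights, whose moments of degree at most $k$ equal those of $\gamma$.*

Fix $K\ge2$, and let $\nu$ be such a distribution for $D=dT$ and $k=2K^2$. Define
$$\tilde g:=\frac{z_1+\dots+z_M}{\sqrt M},\qquad z_1,\dots,z_M\overset{\text{iid}}\sim\nu,\qquad M:=\lceil5000R^8K^{11}\rceil.\tag{6}$$

**Lemma 3 (Pseudorandom Langevin dynamics).** *For every $(R,B)$-regular $\psi$ and every $|a|\le1$,*
$$\big|\mathbb E\,\psi(a\cdot w_T(\tilde g))-\mathbb E_{g\sim\gamma}\,\psi(a\cdot w_T(g))\big|\le42\,MBT^2d\;2^{-K}.$$

To gain intuition, hold all the summands in (6) fixed except one. By Lemma 1, the trajectory is close to a low-degree polynomial in the remaining summand when that summand is Gaussian. This alone proves nothing, because the approximation might fail on the few points that support $\nu$.

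The recursion (5) rules this out. The polynomial trajectory nearly satisfies (5), and its failure to do so is controlled by low moments, which $\nu$ shares with $\gamma$. Since $F$ is 1-Lipschitz, any sequence that nearly satisfies (5) is close to the true trajectory.

A logarithmic $K$ makes the error small, and $\tilde g$ then takes quasi-polynomially many values. The algorithm of Theorem 2 runs (5) on each of them and takes the weighted average.

## 5 Information via Soft Walls

### 5.1 Nondegenerate Kernels

Suppose that $\Sigma\succeq\sigma^2\mathbb I$. Then each output contains an independent Gaussian component of variance $\sigma^2$. Integrating out these components turns the hard constraints into smooth probit losses, with no approximation.

**Theorem 3 (Information content to high precision).** *If $\Sigma$ has unit diagonal and $\Sigma\succeq\sigma^2\mathbb I$, then $\mathcal I(\Sigma,c)$ can be computed to within $\pm\varepsilon$ in deterministic time $\exp\big((\sigma^{-1}\log(N/\varepsilon))^{O(1)}\big)$.*

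The largest eigenvalue is unrestricted. For instance, $\Sigma=\frac12(\mathbb I+cc^T)$ has condition number $n+1$ and information content $\ln(n+1)$. Kernels that generalise well resemble this example, in that a few large eigenvalues are aligned with the labels.

Relu networks supply the lower bound on their own. For an $L$-layer relu multilayer perceptron on inputs of norm $\sqrt{d_0}$, the kernel is (Cho and Saul, 2009; Lee et al., 2018)
$$\Sigma_{ij}=\underbrace{h\circ\dots\circ h}_{L-1}\Big(\frac{x_i\cdot x_j}{d_0}\Big),\qquad h(t):=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}.$$

**Corollary 1 (Relu networks).** *Let $L\ge2$, and suppose that $|x_i\cdot x_j|/d_0\le1-\Delta$ for all $i\ne j$. For any labels, the information content can be computed to within $\pm\varepsilon$ in deterministic time $\exp\big((L\Delta^{-1}\log(N/\varepsilon))^{O(1)}\big)$.*

The fraction of the version space that assigns a given label to a new input is a ratio of two orthant probabilities. So if the new input is also separated from the others, the same algorithm computes the predictions of the solution space to relative error $O(\varepsilon)$.

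### 5.2 Arbitrary Kernels

In general one may write $c_iz_i=a_i\cdot w$ with $w\sim\gamma$. The version space is then the cone
$$\mathcal K=\{w\in\mathbb R^d:a_i\cdot w\ge0\text{ for all }i\}.$$
This cone may be exponentially thin. Softening its walls on the scale of the prior would then change its measure beyond recognition. The remedy is to first narrow the prior by a Gaussian window, in those directions where the cone is thin.

**Lemma 4 (Gaussian window).** *Suppose that $\mathcal K$ has nonempty interior. Let $\mathcal I=-\ln\gamma(\mathcal K)$, let $\mu=\gamma(\cdot\mid\mathcal K)$ have mean $m_*$, and let $0<\theta\le1/100$. In deterministic polynomial time one can compute a vector $m$ and a matrix $Q\succeq0$ such that:*

1. *$|m|^2\le4\mathcal I$ and $|m_*|^2\le2\mathcal I$;*
2. *$|(\mathbb I+Q^2)^{-1/2}a_i|\le a_i\cdot m/\theta$ for every $i$;*
3. *some $y_*$ with $|y_*|\le C(d+\mathcal I)$ satisfies $\mathbb E_{w\sim\mu}\,e^{-|Qw-y_*|^2/2}\ge e^{-70\theta\mathcal I}$.*

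In words, the window costs only a small fraction of the information content. Once it is applied, each wall can be softened on a scale comparable to the remaining spread of the prior. The centre $y_*$ is not known in advance, but a centre that is nearly as good can be found by concave maximisation.

**Theorem 4 (Information content of any kernel).** *Given any $\Sigma$ and $c$, a deterministic algorithm either reports correctly that $\mathcal I(\Sigma,c)=\infty$, or returns $\hat{\mathcal I}$ with*
$$\mathcal I(\Sigma,c)\le\hat{\mathcal I}\le(1+\varepsilon)\,\mathcal I(\Sigma,c).$$
*Its running time is $\exp\big((\varepsilon^{-1}\log N)^{O(1)}\big)$.*

The error is relative to $\mathcal I$ rather than to $n$. So the theorem stays informative when $\mathcal I\ll n$, which is when the bound (1) is strong. Combining Theorems 1 and 4 gives the following.

**Corollary 2 (Generalisation bound).** *With probability at least $1-\delta$ over the training set,*
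$$\operatorname{err}(V_S)\le\frac{\hat{\mathcal I}+\ln(2n/\delta)}{n-1}.$$
*This bound is computed deterministically, and it is at most $1+\varepsilon$ times the bound of Theorem 1.*

## 6 Beyond Neural Networks

The Gaussian measure of a narrow cone is nearly proportional to the volume of its cross-section. Since Theorem 4 allows singular kernels, it applies to cones with any number of facets.

**Theorem 5 (Volume of a polytope).** *Let $P=\{x\in\mathbb R^d:Ax\le b\}$ be bounded with nonempty interior. Then $\operatorname{vol}(P)^{1/d}$ can be computed to within a factor $1+\varepsilon$ in deterministic time $\exp\big((\varepsilon^{-1}\log N)^{O(1)}\big)$.*

At this accuracy, therefore, the exponential lower bound for bodies given by an oracle does not extend to explicit polytopes.

The second application uses the Hubbard–Stratonovich transform, as in Bauerschmidt and Bodineau (2019).

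**Theorem 6 (Ising models).** *Let $J$ be a symmetric $n\times n$ matrix with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\kappa$, where $\kappa>0$, and let $b\in\mathbb R^n$. Then*
$$\sum_{s\in\{\pm1\}^n}\exp\big(\tfrac12s^TJs+b\cdot s\big)$$
*can be computed to within a factor $1+\varepsilon$ in deterministic time $\exp\big((\kappa^{-1}\log(N/\varepsilon))^{O(1)}\big)$.*

The couplings may be chosen adversarially, and their absolute row sums may be of order $\sqrt n$.

## 7 Conclusion

This paper has shown that the information content of an infinitely wide network can be calculated, with guaranteed accuracy, in quasi-polynomial time. The reason is that a Langevin trajectory in a regular potential is a very smooth function of its noise, and is also the stable solution of a simple recursion. Together these facts make its statistics depend on the noise only through low moments of the summands in (6).

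Two problems are left open. The first is to reach polynomial time. The second is to improve the dependence on $1/\varepsilon$ in Theorem 4 from exponential to quasi-polynomial. By the proof of Theorem 5, that would give the volume of every polytope to within a factor $1+\varepsilon$.

## A Proofs

### Proof of Lemma 1 (Dimension-free smoothness)

Fix $g$. Write $u_{ti}=a_i\cdot w_t$ and $\lambda_{ti}=\eta\,\ell_i''(u_{ti})\ge0$. For a tensor $\Xi$ of order $k$ over $\mathbb R^{dT}$, let $v_t=\langle\nabla^kw_t,\Xi\rangle\in\mathbb R^d$. Let $\Gamma_k$ be the least number such that, for every $\Xi$,
$$\max_{t\le T}|v_t|\le\Gamma_k|\Xi|\qquad\text{and}\qquad\sum_{t<T}\sum_i\lambda_{ti}(a_i\cdot v_t)^2\le\Gamma_k^2|\Xi|^2.\tag{7}$$
The first inequality implies $|\nabla^k(a\cdot w_t)|\le\Gamma_k$ for $|a|\le1$. So it suffices to bound $\Gamma_k$.

*An energy inequality.* Let $G_t$ be the $(d+n)\times d$ matrix formed by stacking $\sqrt\eta\,\mathbb I$ on top of the rows $\sqrt{\lambda_{ti}}\,a_i^T$. Then $G_t^TG_t=\eta\nabla^2V(w_t)\preceq\mathbb I$. Suppose that
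$$v_0=0,\qquad v_{t+1}=v_t+G_t^T(f_t-G_tv_t)\tag{8}$$
for some vectors $f_t\in\mathbb R^{d+n}$. Then
$$|v_{t+1}|^2\le|v_t|^2+2\langle G_tv_t,f_t-G_tv_t\rangle+|f_t-G_tv_t|^2=|v_t|^2+|f_t|^2-|G_tv_t|^2.$$
Summing over $t$ shows that $\max_t|v_t|^2$ and $\sum_{t,i}\lambda_{ti}(a_i\cdot v_t)^2$ are both at most $\sum_t|f_t|^2$.

*First derivatives.* Differentiating (5) once gives (8) with $f_t=(\sqrt2\,\Xi_t,0)$, where $\Xi_t$ is the $t$th block of $\Xi$. Hence $\Gamma_1\le\sqrt2$.

*Higher derivatives.* Let $2\le k\le K$. By Faà di Bruno's formula,
$$\nabla^k[\ell_i'(u_{ti})]=\ell_i''(u_{ti})\nabla^ku_{ti}+\sum_{\mathcal P}\ell_i^{(|\mathcal P|+1)}(u_{ti})\bigotimes_{\beta\in\mathcal P}\nabla^{|\beta|}u_{ti}.$$
Here $\mathcal P$ runs over partitions of $\{1,\dots,k\}$ into at least two blocks, and each factor occupies the tensor positions in its block.

Put $\rho=(RK)^2$. By (3), $\eta\,\ell_i^{(|\mathcal P|+1)}(u_{ti})=r_{\mathcal Pti}\lambda_{ti}$ for some $|r_{\mathcal Pti}|\le\rho^{|\mathcal P|-1}$. So differentiating (5) $k$ times gives (8) with $f_t=(0,-e_t)$, where
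$$e_{ti}=\sum_{\mathcal P}r_{\mathcal Pti}\sqrt{\lambda_{ti}}\,\Big\langle\bigotimes_{\beta\in\mathcal P}\nabla^{|\beta|}u_{ti},\,\Xi\Big\rangle.$$

Fix $\mathcal P$ and one of its blocks $\beta_0$. Let $x_{ti}=\sqrt{\lambda_{ti}}\,\nabla^{|\beta_0|}u_{ti}$, and let $y_{ti}$ be the tensor product of the other factors. The first inequality in (7) gives $|y_{ti}|\le\prod_{\beta\ne\beta_0}\Gamma_{|\beta|}$.

View $\Xi$ as a matrix whose rows are indexed by the positions in $\beta_0$. Applying the second inequality in (7) to each column gives $\sum_{t,i}|\Xi^Tx_{ti}|^2\le\Gamma_{|\beta_0|}^2|\Xi|^2$. Therefore
$$\sum_{t,i}(x_{ti}^T\,\Xi\,y_{ti})^2\le\max_{t,i}|y_{ti}|^2\sum_{t,i}|\Xi^Tx_{ti}|^2\le|\Xi|^2\prod_{\beta\in\mathcal P}\Gamma_{|\beta|}^2.$$
The triangle inequality and the energy inequality now give
$$\Gamma_k\le\sum_{\mathcal P}\rho^{|\mathcal P|-1}\prod_{\beta\in\mathcal P}\Gamma_{|\beta|}.$$

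*Solving the recursion.* Unrolling it produces one term for each rooted tree with $k$ labelled leaves in which every internal node has at least two children. In such a tree, the numbers of children minus one sum to $k-1$ over the internal nodes. So each term is at most $\rho^{k-1}2^{k/2}$.

Every such tree arises from one of the $(2k-3)!!$ binary trees by contracting a subset of its $k-2$ internal edges. There are thus at most $(4k)^k$ terms, and $\Gamma_k\le(4\sqrt2\,k\rho)^k\le(6R^2K^3)^k$. ∎

### Proof of Lemma 2 (Moment matching)

The construction follows Koller and Megiddo (1994).

In one dimension, start from the Gauss–Hermite rule with $k+1$ nodes. Its weights and the gaps between its nodes are at least $2^{-\mathrm{poly}(k)}$. Round the nodes to $\mathrm{poly}(k)$ bits, and solve the Vandermonde system for the weights that match moments $0,\dots,k$. These weights are rational, and they remain positive if the rounding is fine enough.

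Now add one coordinate at a time. The product of the current distribution with the one-dimensional rule matches all moments of degree at most $k$. These moments impose at most $(D+1)^k$ linear equations on the nonnegative weights. Linear programming finds a basic feasible solution, which has at most that many nonzero weights. The bit length of the equations does not accumulate from one step to the next. ∎

### Proof of Lemma 3 (Pseudorandom Langevin dynamics)

The proof uses the following inequality of Pisier (1986). For a smooth map $f$ into a Euclidean space, and independent standard Gaussians $z,z'$, one has $\|f-\mathbb Ef\|_q\le\frac\pi2\|\nabla f(z)z'\|_q$. For $q\ge2$ it follows that
$$\|f-\mathbb Ef\|_q\le2\sqrt q\,\big\|\,|\nabla f|\,\big\|_q.\tag{9}$$

If all the summands in (6) were standard Gaussians, then $\tilde g$ would be one too. Replace them one at a time. At each step, condition on the other summands, so that the noise is $g=g^0+z/\sqrt M$ with $g^0$ fixed. The task is to compare $z\sim\gamma$ with $z\sim\nu$. Put
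$$\kappa:=2\sqrt{2K}\cdot\frac{6R^2K^3}{\sqrt M}\le\frac1{4R^2K^2}.$$

*Step 1: a polynomial trajectory.* Let $\hat w_t(z)$ be the orthogonal projection of $w_t$ in $L^2(\gamma)$ onto the polynomials in $z$ of degree less than $K$.

For $|a|\le1$, write $u=a\cdot w_t$, $\hat u=a\cdot\hat w_t$ and $\bar u=\mathbb E_\gamma u$. The derivatives of $u-\hat u$ of orders $0,\dots,K-1$ have Gaussian mean zero, and its $K$th derivative equals that of $u$. Applying (9) $K$ times with $q=2K$, followed by Lemma 1, gives
$$\|u-\hat u\|_{2K}\le\kappa^K\qquad\text{under }\gamma.\tag{10}$$
A single application gives $\|u-\bar u\|_{2K}\le\kappa$. Hence
$$\|\hat u-\bar u\|_{2K}\le2\kappa\qquad\text{under both }\gamma\text{ and }\nu,\tag{11}$$
because $(\hat u-\bar u)^{2K}$ is a polynomial of degree at most $2K^2$.

Let $\chi$ be either an $(R,B)$-regular function or the derivative of one, and let $p$ be its Taylor polynomial of degree $K-1$ at $\bar u$. By Definition 2, $|\chi^{(K)}|\le B(RK)^{2K}$ everywhere. Taylor's theorem and (11) give
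$$\|\chi(\hat u)-p(\hat u)\|_2\le B(2\kappa R^2K^2)^K\le B\,2^{-K}\qquad\text{under both }\gamma\text{ and }\nu.\tag{12}$$

*Step 2: the residual is small under both laws.* Define
$$r_t(z):=\hat w_{t+1}-F(\hat w_t)-\sqrt{2\eta}\,g_t.$$
By (5), $|r_t|\le|\hat w_{t+1}-w_{t+1}|+|\hat w_t-w_t|$. So (10), applied to each coordinate, gives $\|r_t\|_{L^2(\gamma)}\le2\sqrt d\,2^{-K}$.

Let $\tilde r_t$ be obtained from $r_t$ by replacing each $\ell_i'(a_i\cdot\hat w_t)$ with its Taylor polynomial from Step 1. By (12), $\|r_t-\tilde r_t\|_2\le\eta nB\,2^{-K}\le2^{-K}$ under both laws. Also $|\tilde r_t|^2$ is a polynomial of degree at most $2K^2$, so it has the same mean under both laws. Therefore
$$\|r_t\|_{L^2(\nu)}\le\|r_t\|_{L^2(\gamma)}+2\cdot2^{-K}\le4\sqrt d\,2^{-K}.$$

*Step 3: stability.* Since $\hat w_0=w_0=0$ and $F$ is 1-Lipschitz, $|w_T-\hat w_T|\le\sum_{t<T}|r_t|$ for every $z$. So under both laws,
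$$\|w_T-\hat w_T\|_2\le\omega:=4T\sqrt d\,2^{-K}.$$

*Step 4: the observable.* Take $t=T$, and now average over $g^0$ as well. In every intermediate sum the noise has identity second moment matrix, and $|F(0)|\le\eta nB\le1$. So $\|w_T\|_2\le3T\sqrt d$. Since $|\psi'(x)|\le B(1+|x|)$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\psi(u)-\psi(\hat u)|\le B\omega\,(1+3T\sqrt d+\omega)\le20\,BT^2d\,2^{-K}$$
under both laws. By (12), $\psi(\hat u)$ is within $B2^{-K}$ in mean of a polynomial whose mean is the same under both laws.

One replacement therefore changes $\mathbb E\psi(u)$ by at most $42BT^2d\,2^{-K}$. There are $M$ replacements. ∎

### Proof of Theorem 2 (Deterministic integration)

Subtract constants so that $\ell_i(0)=0$. In this proof, "polynomial" means polynomial in $ndB/\varepsilon$.

For $s\in[0,1]$, let $V_s(w)=\frac12|w|^2+s\sum_i\ell_i(a_i\cdot w)$, and let $\mu_s\propto e^{-V_s}$. The losses $s\ell_i$ are $(R,B)$-regular. Differentiating the log normalising constant in $s$ gives
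$$\ln Z=-\int_0^1e(s)\,ds,\qquad e(s):=\sum_i\mathbb E_{\mu_s}\ell_i(a_i\cdot w).$$

Integration by parts gives $\mathbb E_{\mu_s}\langle w,\nabla V_s(w)\rangle=d$. Strong convexity gives $\langle w,\nabla V_s(w)\rangle\ge|w|^2-nB|w|$. Hence
$$\|w\|_{L^2(\mu_s)}\le nB+\sqrt d.\tag{13}$$
So $e$ is polynomially bounded. It is also monotone, since its derivative is minus a variance. A Riemann sum with polynomially many points thus has error at most $\varepsilon/4$.

Fix one of these points $s$, and run (5) with $V_s$. For a potential whose Hessian lies between $\mathbb I$ and $\Lambda\mathbb I$, with Gaussian noise and $\eta\le2/(1+\Lambda)$, Dalalyan and Karagulyan (2019, Theorem 1) prove the Wasserstein bound
$$W:=W_2(\operatorname{law}(w_T),\mu_s)\le(1-\eta)^T\,W_2(\delta_0,\mu_s)+1.65\,\Lambda\sqrt{\eta d}.$$
Here $\Lambda=1+nB$. Replacing $\mu_s$ by the law of $w_T$ changes $e(s)$ by at most $nBW(1+nB+\sqrt d+W)$. Polynomial values of $1/\eta$ and $T$ make this at most $\varepsilon/4$.

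By Lemma 3, replacing the Gaussian noise by $\tilde g$ adds an error of at most $42nMBT^2d\,2^{-K}$. This is at most $\varepsilon/4$ for some $K=O(\log(ndRB/\varepsilon))$. The expectation over $\tilde g$ is an explicit weighted sum with at most
$$(dT+1)^{2K^2M}=\exp\big(O\big(R^8\log^{14}(ndRB/\varepsilon)\big)\big)$$
terms.

Finally, rounding errors in (5) accumulate additively, because $F$ is 1-Lipschitz. Precision inverse polynomial in $ndRB/\varepsilon$ along each trajectory keeps their effect below $\varepsilon/4$. ∎

### Proof of Theorem 3 (Information content to high precision)

Let $\Phi$ be the standard normal distribution function, and let $f=(-\ln\Phi)''$. The first step is to show that, for $0<\alpha\le1/e$ and $\Lambda=\sqrt{\ln(1/\alpha)}$,
$$|f^{(j)}(u)|\le(Cj)^{2j}\Lambda^j\,(f(u)+\alpha)\qquad\text{for all }u\in\mathbb R,\ j\ge1.\tag{14}$$

Let $q=\Phi'/\Phi$, so that $f=-q'=q(u+q)$. Let $X$ be a standard normal variable conditioned to exceed $-u$. It has mean $q(u)>-u$ and variance $1-f(u)$, so $0<f<1$.

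Put $M_u(\zeta)=\mathbb E\,e^{\zeta(X-q(u))}$. Log-concave variables of variance at most one have uniformly exponential tails about their means. So there is an absolute constant $0<c_0\le1$ such that $|M_u(\zeta)-1|\le1/2$ for complex $|\zeta|\le c_0$. Completing the square gives
$$\Phi(u+\zeta)=\Phi(u)\,e^{-\zeta^2/2+\zeta q(u)}M_u(\zeta),\qquad q(u+\zeta)=\frac{q(u)\,e^{-\zeta(u+q(u))}}{M_u(\zeta)}.$$

There are three cases.

- **$u\le1$.** The first identity and Cauchy's estimate for $\ln M_u$ give $|f^{(j)}(u)|\le(Cj)^j$. Here $f$ is bounded below by a positive constant, since it is continuous, positive and tends to one at $-\infty$. This gives (14).
- **$1\le u\le2\Lambda$.** For every $u\ge1$, the second identity gives $|q(u+\zeta)|\le Cq(u)$ on $|\zeta|\le c_0/u$. Hence $|f^{(j)}(u)|\le(Cju)^j\,uq(u)\le(Cju)^jf(u)$. This gives (14).
- **$u>2\Lambda$.** Here $f(u)\le Cue^{-u^2/2}\le C\alpha\,ue^{-u^2/4}$, and $u^{j+1}e^{-u^2/4}\le(Cj)^j$. Together with the bound $(Cju)^jf(u)$, this gives (14).

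Now absorb the labels by replacing $\Sigma_{ij}$ with $c_ic_j\Sigma_{ij}$, and halve $\sigma$. Then $\Sigma-\sigma^2\mathbb I$ is positive definite, with diagonal entries $1-\sigma^2$. Factor it as $AA^T$, so that the rows $a_i$ of $A$ have norm less than one. By (2), an approximate factorisation suffices. Then
$$e^{-\mathcal I}=\mathbb E_{w\sim\gamma}\prod_i\Phi(a_i\cdot w/\sigma).$$

Take $\ell_i(u)=-\ln\Phi(u/\sigma)+\alpha u^2/(2\sigma^2)$. By (14), this loss is $(R,B)$-regular with $R=C\sqrt{\Lambda/\sigma}$ and $B=2/\sigma^2$.

The bound (13) used only convexity and $|\ell_i'(0)|\le B$, so it also holds when $\alpha=0$. By Jensen's inequality, the added quadratic term therefore lowers $\ln Z$ by at most $\alpha n(nB+\sqrt n)^2/(2\sigma^2)$. Choose $\alpha=\varepsilon/\mathrm{poly}(n/\sigma)$ to make this at most $\varepsilon/3$, and apply Theorem 2. ∎

### Proof of Corollary 1 (Relu networks)

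Write $s=1-t$ and $1-h(t)=s(1-x)$. The function $h$ is convex, with $h(-1)=0$ and $h(1)=1$, so $x\le1/2$. Also
$$0\le h(\cos\vartheta)-\cos\vartheta=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi}\le\frac{\vartheta^3}{3\pi},$$
so $0\le x\le C\sqrt s$. It follows that
$$(1-h(t))^{-1/2}\le s^{-1/2}(1+x)\le s^{-1/2}+C.$$

Let $P$ be the correlation matrix after $L-2$ applications of $h$. Since $h\ge0$, its off-diagonal entries satisfy $|P_{ij}|\le1-\Delta'$, where $\Delta'=(\Delta^{-1/2}+CL)^{-2}$.

One has $h(0)=1/\pi$, $h'(0)=1/2$ and $h''(t)=1/(\pi\sqrt{1-t^2})$. So all the Taylor coefficients of $h$ are nonnegative, and the coefficient $h_{2j}$ of $t^{2j}$ is at least $j^{-5/2}/C$.

Entrywise powers of $P$ are positive semidefinite, so $\Sigma\succeq h_{2j}P^{\odot2j}$ for every $j$. For $j=\lceil\ln(2n)/\Delta'\rceil$, Gershgorin's theorem gives $P^{\odot2j}\succeq\mathbb I/2$. Theorem 3 therefore applies with $1/\sigma=\mathrm{poly}(L,1/\Delta,\log n)$, after rounding the kernel by (2). ∎

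### Proof of Lemma 4 (Gaussian window)

*Step 1: an inscribed ellipsoid.* Call a pair $(m,X)$ of a vector and an invertible matrix *feasible* if $|X^Ta_i|\le a_i\cdot m$ for all $i$. Define
$$\Psi(m,X):=\tfrac12\big(|m|^2+|X|^2-d\big)-\ln|\det X|=\mathrm{KL}\big(\mathcal N(m,XX^T)\,\big\|\,\gamma\big).$$
This equals $\frac12|m|^2$ plus a sum, over the singular values $s$ of $X$, of the nonnegative terms $\frac12(s^2-1)-\ln s$.

Both feasibility and $\Psi$ depend on $X$ only through $XX^T$. So one may minimise over positive definite $X$, which is a convex program. The cone contains a ball of radius $2^{-\mathrm{poly}(N)}$ inside the unit ball. Hence $\mathcal I$ and $\min\Psi$ are at most $\mathrm{poly}(N)$, and the search can be confined to $|m|\le\mathrm{poly}(N)$ and $2^{-\mathrm{poly}(N)}\mathbb I\preceq X\preceq\mathrm{poly}(N)\,\mathbb I$. The ellipsoid method (Grötschel et al., 1988) then finds a feasible $(m,H)$, with $H\succ0$, whose value is within $\theta$ of the minimum.

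Let $C_*$ be the covariance of $\mu$. Under $\mu$, each $a_i\cdot w$ is nonnegative and log-concave. The standard deviation of such a variable is at most its mean (Barlow and Proschan, 1965). So $(m_*,C_*^{1/2})$ is feasible. Gaussians maximise entropy for a given covariance, so
$$\Psi(m_*,C_*^{1/2})\le\mathrm{KL}(\mu\|\gamma)=\mathcal I.$$
Hence $\Psi(m,H)\le\mathcal I+\theta\le2\mathcal I$. These two bounds prove claim 1.

*Step 2: the window.* Choose a threshold in $[\frac13,\frac12]$ at distance at least $1/(Cd)$ from the spectrum of $H$. Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue below the threshold. Each such eigenvalue contributes at least $\ln2-\frac38>\frac27$ to $\Psi$. So $k:=\operatorname{rank}\Pi\le7\mathcal I$.

Put $Q=\theta H^{-1}\Pi$. Checking each eigenvector of $H$ shows that $(\mathbb I+Q^2)^{-1}\preceq H^2/\theta^2$. Feasibility now gives claim 2.

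*Step 3: comparison with the true covariance.* Let $Y=(H^{-1}C_*H^{-1})^{1/2}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Since $(HY)(HY)^T=C_*$, the pair $(m_*,HY)$ is feasible. So is the pair $(1-\theta)(m,H)+\theta(m_*,HY)$.

The value of this last pair is at least $\Psi(m,H)-\theta$. By convexity of the quadratic part of $\Psi$, it is at most
$$(1-\theta)\Psi(m,H)+\theta\,\mathcal I-\sum_j\xi(\lambda_j),\qquad\xi(\lambda):=\ln(1-\theta+\theta\lambda)-\theta\ln\lambda\ge0.$$
Since $\Psi\ge0$, it follows that $\sum_j\xi(\lambda_j)\le\theta(1+\mathcal I)$.

Concavity of the logarithm gives $\ln(1-\theta+\theta\lambda)\ge2\theta\ln\frac{1+\lambda}2\ge2\theta\ln\lambda-2\theta\ln2$. Also $1-\theta+\theta\lambda\ge(1-\theta)(1+\theta\lambda)$. Therefore
$$\xi(\lambda)\ge\tfrac12\ln(1-\theta+\theta\lambda)-\theta\ln2\ge\tfrac12\ln(1+\theta\lambda)-2\theta\ge\tfrac14\ln(1+\theta^2\lambda^2)-2\theta.$$

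Let $C'=QC_*Q=\theta^2\,\Pi Y^2\Pi$. By eigenvalue interlacing, and since $\mathcal I\ge\ln2$,
$$\ln\det(\mathbb I+C')\le\sum_{j\le k}\ln(1+\theta^2\lambda_j^2)\le4\theta(1+\mathcal I)+8\theta k\le70\,\theta\,\mathcal I.$$

*Step 4: a good centre exists.* Draw $y\sim\mathcal N(Qm_*,C')$ independently of $w\sim\mu$. Integrate over $y$, and then apply Jensen's inequality over $w$:
$$\mathbb E\,e^{-|Qw-y|^2/2}\ge\det(\mathbb I+C')^{-1/2}\exp\big(-\tfrac12\operatorname{tr}[(\mathbb I+C')^{-1}C']\big)\ge\det(\mathbb I+C')^{-1}.$$
The last step uses $x/(1+x)\le\ln(1+x)$. So some $y_*$ satisfies the inequality in claim 3.

*Step 5: the centre is not far away.* Take $w\in\mathcal K$, scaled so that $|w|=1/(1+|m|+\|H\|_{\mathrm{op}})$. Let $v$ be the unit vector along $H^{-1}w$.

The pair $(m+w,\,H+wv^T)$ is feasible. Relative to $(m,H)$, its quadratic part rises by at most one, and its log determinant rises by $\ln(1+|H^{-1}w|)$. Near-optimality therefore forces $|H^{-1}w|\le e^2$.

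Both $|m|$ and $\|H\|_{\mathrm{op}}$ are at most $C\sqrt{\mathcal I}$, because $\Psi(m,H)\le2\mathcal I$. So $|Qw|\le C\sqrt{\mathcal I}\,|w|$ throughout $\mathcal K$. Splitting according to whether $|Qw|\le|y_*|/2$ gives
$$e^{-\mathcal I}\le\mathbb E_\mu\,e^{-|Qw-y_*|^2/2}\le e^{-|y_*|^2/8}+e^{\mathcal I}\,\gamma\Big(|w|\ge\frac{|y_*|}{2C\sqrt{\mathcal I}}\Big).$$
The Gaussian tail bound now yields $|y_*|\le C\sqrt{\mathcal I}(\sqrt d+\sqrt{\mathcal I})\le C(d+\mathcal I)$. ∎

### Proof of Theorem 4 (Information content of any kernel)

Let $\theta$ be a sufficiently small constant multiple of $\varepsilon$.

Absorb the labels into $\Sigma$, and compute a rational factorisation $\Sigma=ADA^T$ with $D$ positive diagonal. Replace $D^{1/2}$ by a rational approximation. By (2), this can be done while changing $\mathcal I$ by at most $\theta$. The result is a rational cone $\mathcal K$ in dimension $d\le n$.

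Linear programming decides whether $\mathcal K$ has an interior. If it does not, then $\mathcal I=\infty$. Otherwise fix a known bound $I_0=\mathrm{poly}(N/\theta)$ with $I_0\ge\max(1,\mathcal I)$.

Apply Lemma 4, and rescale each $a_i$ so that $a_i\cdot m=1$. With $\rho=\theta^{-1}\ln(nI_0/\theta)$, define
$$U(w):=I_0\sum_i\ln\big(1+e^{-\rho(a_i\cdot w+\theta)}\big),\qquad Z(y):=\mathbb E_{w\sim\gamma}\,e^{-U(w)-|Qw-y|^2/2}.$$

*Lower bound.* On $\mathcal K$ one has $U\le nI_0e^{-\rho\theta}=\theta$. So claim 3 of Lemma 4 gives
$$\ln Z(y_*)\ge-\mathcal I-\theta-70\theta\mathcal I\ge-(1+72\theta)\,\mathcal I.\tag{15}$$

*Upper bound.* Let $\tau=\theta+E/(I_0\rho)$, where $E$ is a standard exponential variable. Then
$$e^{-U(w)}\le\min\big\{1,\,e^{I_0\rho(\min_ia_i\cdot w+\theta)}\big\}=\mathbb P[w\in\mathcal K-\tau m].$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). So $s\mapsto\ln\gamma(\mathcal K-sm)$ is concave. Its derivative at zero is $m\cdot m_*$, which is at most $3\mathcal I$ by claim 1. Hence, for every $y$,
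$$Z(y)\le\mathbb E\,\gamma(\mathcal K-\tau m)\le e^{-\mathcal I}\,\mathbb E\,e^{3\mathcal I\tau}\le\frac{e^{-(1-3\theta)\mathcal I}}{1-3/\rho}\le e^{-(1-9\theta)\mathcal I}.\tag{16}$$

*Evaluating $Z(y)$.* Let $G=(\mathbb I+Q^2)^{-1}$. Completing the square gives
$$Z(y)=(\det G)^{1/2}\,e^{-y^TGy/2}\;\mathbb E_{x\sim\gamma}\,e^{-U(GQy+G^{1/2}x)}.$$
By claim 2, the vectors $\theta G^{1/2}a_i$ have norm at most one. The last expectation has the form in Theorem 2, with these vectors and with the losses
$$\ell_i(u)=I_0\ln\big(1+e^{-\rho(u/\theta+a_i\cdot GQy+\theta)}\big).$$
By (4), these losses are $(R,B)$-regular with $R=3\sqrt{\rho/\theta}$ and $B=I_0\rho^2/\theta^2$. So $\ln Z(y)$ can be computed to within $1/\mathrm{poly}(N/\theta)$ in time $\exp\big((\theta^{-1}\log N)^{O(1)}\big)$.

*Maximising over $y$.* By Prékopa's theorem, $\ln Z$ is concave. Its Hessian is a covariance matrix minus $\mathbb I$, so it lies between $-\mathbb I$ and $0$. Finite differences therefore give its gradient to within any prescribed $1/\mathrm{poly}(N/\theta)$.

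The Hessian bound, (15) and $\ln Z\le0$ imply $|\nabla\ln Z(y_*)|\le2\sqrt{\mathcal I}$. So the gradient is polynomially bounded on the ball of radius $C(d+I_0)$, which contains $y_*$. Projected gradient ascent with these approximate gradients finds the maximum over the ball to within $\theta$ in $\mathrm{poly}(N/\theta)$ steps.

By (15) and (16), the negative of the value found is $(1\pm C\theta)\,\mathcal I$. Dividing it by $1-C\theta$ gives $\hat{\mathcal I}$. ∎

### Proof of Theorem 5 (Volume of a polytope)

The ellipsoid method finds, in polynomial time, a rational affine change of variables after which $P$ contains the unit ball and lies in the concentric ball of radius $r=\mathrm{poly}(d)$ (Grötschel et al., 1988, Section 4.6). Its effect on volume is a known determinant.

Let $\alpha=\varepsilon/(4r)$, and consider the polyhedral cone
$$\mathcal K=\{(x_0,x):x_0\ge0,\ x\in\alpha x_0P\}.$$
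Substituting $x=\alpha x_0y$ and integrating over $x_0$ gives
$$\gamma(\mathcal K)=\alpha^d\,\frac{\Gamma(\frac{d+1}2)}{2\pi^{(d+1)/2}}\int_P(1+\alpha^2|y|^2)^{-(d+1)/2}\,dy.$$
The integrand lies between $e^{-\varepsilon d/16}$ and one. Since $P$ contains the unit ball, $-\ln\gamma(\mathcal K)\le Cd\ln(2d/\varepsilon)$.

Apply Theorem 4 to the Gram matrix of the normals of $\mathcal K$, with accuracy $\varepsilon/(4C\ln(2d/\varepsilon))$. This determines $\ln\operatorname{vol}(P)$ to within $\varepsilon d/2$. ∎

### Proof of Theorem 6 (Ising models)

Adding a multiple of $\mathbb I$ to $J$ changes the partition function by a known factor. So assume that $\frac\kappa4\mathbb I\preceq J\preceq(1-\frac\kappa2)\mathbb I$. The partition function then equals
$$2^n\,\mathbb E_{y\sim\mathcal N(0,J)}\prod_i\cosh(y_i+b_i).$$

Define
$$\ell_i(u)=\tfrac12\big(1+\tfrac\kappa4\big)u^2-\ln\cosh(u+b_i),\qquad\Omega=J^{-1}-\big(1+\tfrac\kappa4\big)\mathbb I\succeq\tfrac\kappa4\mathbb I.$$
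The expectation above equals
$$\det(J\Omega)^{-1/2}\;\mathbb E_{y\sim\mathcal N(0,\Omega^{-1})}\,e^{-\sum_i\ell_i(y_i)}.$$

These losses satisfy $\kappa/4\le\ell_i''\le2$ and $|\ell_i'(0)|\le1$. By (4), they also satisfy $|\ell_i^{(j+2)}|\le(Cj)^j$ for $j\ge1$. Each $y_i$ has the form $2\kappa^{-1/2}a_i\cdot w$, with $|a_i|\le1$ and $w\sim\gamma$. The rescaled losses $u\mapsto\ell_i(2\kappa^{-1/2}u)$ are thus $(R,B)$-regular with $R,B=\mathrm{poly}(1/\kappa)$, and Theorem 2 applies. ∎
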